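\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\allowdisplaybreaks

\title{Asymmetric Valleys and Stein's Paradox:\\ When Weight Averaging Beats the Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the iterates of stochastic gradient descent (SGD) moves the solution towards the flat side of an asymmetric valley. \citet{he} proved that such a bias improves generalization if the population loss is close to a randomly shifted training loss. We study how much of this guarantee can be obtained from i.i.d.\ sampling instead. We consider losses $F(w)-\langle x,w\rangle$, with $F$ smooth and strongly convex, and isotropic Gaussian data with unknown mean. In this model the answer depends on the dimension $d$, as in Stein's paradox. For $d\le2$, no nonzero bias is harmless for all means. For every $d\ge3$, we construct valleys in which the long-run average of plain SGD, with learning rate of order $1/n$ on $n$ samples, has strictly smaller expected population loss than the exact minimizer for \emph{every} mean. When $d$ and $n$ are large, it can also remove all but an arbitrarily small fraction of the excess loss at one mean. Finally, we find the largest gain that any learning rule can guarantee over a ball of means, with the sharp constant as $n\to\infty$, and show that SGD averaging approaches this constant on suitable valleys.
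\end{abstract}

\section{Introduction}

Weight averaging often gives a model with higher training loss and lower test loss than a nearby minimizer \citep{swa}. \citet{he} explained this by the shape of the loss. Along many directions the loss is steep on one side of the minimum and flat on the other. Their Theorem~2 shows that the SGD average lies on the flat side of such a direction. Their Theorem~1 shows that a suitable point on the flat side generalizes better than the minimizer. Its lower bound on the gain is a sum over orthogonal directions. A single direction suffices, and each term grows with the ratio of the two slopes.

The attraction of this guarantee is that it holds \emph{a priori}: the learner need not know where the population minimizer is. However, it assumes that the population loss is approximately a translate of the training loss by a vector with random signs. This leaves two questions. (1) When the training loss is an average over i.i.d.\ samples, can the bias of SGD averaging beat the minimizer wherever the population minimizer lies? (2) How large can such a guarantee be?

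In this paper, we answer both questions for smooth, strongly convex losses that are linear in an isotropic Gaussian observation. The algorithm is multi-pass SGD with a constant learning rate, averaged until it has forgotten its initialization. It uses no added noise, penalty or early stopping, so its output differs from the minimizer only through the shape of the valley.

For the first question, we show that such valleys exist \emph{if and only if $d\ge3$}. The negative half adapts a classical argument from decision theory. It also rules out valleys of any dimension that split into one- and two-dimensional pieces, so the guarantee cannot be built from independent directions. The positive half is our main result (Theorem~\ref{thm:dom}). We construct explicit valleys, as asymmetric as desired, in which the flat-side bias acts like the estimator of \citet{js}. The result is non-asymptotic, holds from $n=2$ samples on, and has constants independent of the dimension. For large $d$ and $n$, the expected excess loss at the center of the valley can be reduced by any fixed factor while every other mean still gains (Theorem~\ref{thm:large}).

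For the second question, normalize the loss to be $1$-strongly convex and let the data have variance $\sigma^2$ per coordinate. No learning rule can guarantee a gain above $2\Lambda_d\sigma^4/(n^2R^2)$ over a ball of means of radius $R$, however steep the sharp sides are. Here $\Lambda_d$ is the first Dirichlet eigenvalue of the unit ball. As $n\to\infty$, SGD averaging comes arbitrarily close to this constant on suitable valleys (Theorem~\ref{thm:sharp}).

The examples come from one observation. To leading order, the bias of SGD averaging is proportional to the \emph{gradient} of the log-width of the valley, and its benefit is proportional to the negative \emph{Laplacian} of the log-width. The same observation shows that, for large $n$ and small learning rates, averaging hurts at some mean whenever $F$ is a smooth, non-affine, convex Lipschitz function plus weight decay.

\section{Related Work}

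\textbf{Flat and asymmetric minima}. The picture of a shifted test loss appears in \citet{keskar} and was formalized by \citet{he}. \citet{bradley} approximate the test loss of SGD in terms of the shift, bias and curvature, for fixed training and test sets. In stochastic convex optimization, flat minima can generalize poorly \citep{flatsco}, and so can all empirical minimizers \citep{burla}. Those results exhibit hard distributions. We compare averaging with the minimizer over a whole family of distributions at once.

\textbf{SGD averaging and its bias}. \citet{ddb} expanded the stationary bias of constant-step SGD to first order in the learning rate. \citet{prelimit} and \citet{zx} treat nonsmooth problems. In these works the bias is an error, to be reduced by extrapolation. The leading term in our Lemma~\ref{lem:bias} agrees with that of \citet{ddb}, and its proof uses a perturbation expansion in the style of \citet{aguech}. We need in addition a remainder that is uniform in the dimension and decays with the location of the minimizer. Averaging is known to regularize through non-uniform weights \citep{neu}, and Stein shrinkage has been applied explicitly to stochastic gradients \citep{arashi}. To our knowledge, it has not been shown that the stationary bias of plain SGD can itself dominate empirical risk minimization.

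\textbf{Stein's paradox}. Under squared error, the Gaussian sample mean is admissible exactly when $d\le2$ \citep{stein56}. Gaussian integration by parts and the role of superharmonic functions are due to \citet{stein81}. Second-order risk differences in regular models are given by elliptic operators; see \citet{hartigan}. Dirichlet eigenvalues govern second-order minimax estimation of a bounded mean \citep{levit,bickel,koranyi}. Our bounds for arbitrary learning rules, Theorems~\ref{thm:low}(a) and~\ref{thm:sharp}(a), are direct adaptations of this theory and of the methods of \citet{blyth} and \citet{brown}. The new part is that SGD averaging, with no prior and no shrinkage step, meets these bounds.

\section{Asymmetric Valleys from I.I.D.\ Data}

\paragraph{Preliminaries.} The training set $\Sa=(x_1,\dots,x_n)$, $n\ge2$, is drawn i.i.d.\ from $\mathcal N(\mu,\sigma^2I_d)$ with $\mu$ unknown. The loss is
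\[
f(x;w)=F(w)-\langle x,w\rangle .
\]
Up to a term that does not depend on $w$, this is a Bregman divergence between the observation $x$ and the prediction $\nabla F(w)$. Let $y$ be the sample mean. The population and training losses are
\[
\LL(w)=F(w)-\langle\mu,w\rangle,\qquad \hat\LL(w)=F(w)-\langle y,w\rangle .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a multilinear map, and $F^*$ for the convex conjugate of $F$.

\begin{assump}[Convex valley]\label{as:convex}
$F$ is $C^2$ and $I\preceq\nabla^2F\preceq\kappa I$ on $\R^d$.
\end{assump}

\begin{assump}[Smooth valley]\label{as:smooth}
$F$ is $C^5$ and $\|\nabla^kF\|\le K$ on $\R^d$ for $k=3,4,5$.
\end{assump}

Assumption~\ref{as:convex} is in force throughout. The empirical minimizer is $\hat w=\nabla F^*(y)$. Since $\nabla\LL(\hat w)=y-\mu$, its expected excess loss lies between $d\sigma^2/(2\kappa n)$ and $d\sigma^2/(2n)$.

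SGD with learning rate $0<\eta\le1/\kappa$ draws independent uniform indices $i_t\in\{1,\dots,n\}$ and iterates
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\eta\,(\nabla F(w_t)-x_{i_t}).
\end{equation}
The map $w\mapsto w-\eta\nabla F(w)$ is a $(1-\eta)$-contraction. So if we extend the indices to all $t\in\mathbb Z$, then given $\Sa$ the recursion has a unique bounded solution $(W_t)_{t\in\mathbb Z}$. It is stationary and ergodic, and every trajectory approaches it geometrically. Hence, from any initialization, the \emph{SGD average} is almost surely
\[
\bar w\triangleq\lim_{t\to\infty}\frac{w_1+\dots+w_t}{t}=\E[W_0\mid\Sa].
\]

\subsection{Definition of asymmetry and gain}

\begin{definition}[Asymmetric direction, after \citealp{he}]
Let $p>0$, $c>1$ and $r>\zeta>0$. A unit vector $u$ is $(r,p,c,\zeta)$-asymmetric at $\hat w$ if, for all $l\in(\zeta,r)$,
\[
\tfrac{d}{dl}\hat\LL(\hat w+lu)<p\qquad\text{and}\qquad\tfrac{d}{dl}\hat\LL(\hat w-lu)>cp .
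\]
Thus $u$ points to the flat side.
\end{definition}

\begin{definition}[Gain]
A learning rule $\tilde w$ is a measurable, possibly randomized, function of $\Sa$. Its gain is $G(\mu)\triangleq\E[\LL(\hat w)-\LL(\tilde w)]$. We write $G_\eta$ for the gain of the SGD average.
\end{definition}

Let $b=\tilde w-\hat w$ be the bias. Since $\LL(w)=\hat\LL(w)+\langle y-\mu,w\rangle$,
\begin{equation}\label{eq:split}
\LL(\hat w)-\LL(\tilde w)=\langle\mu-y,b\rangle-\big(\hat\LL(\tilde w)-\hat\LL(\hat w)\big).
\end{equation}
The last bracket lies between $|b|^2/2$ and $\kappa|b|^2/2$. A bias can therefore help only through its correlation with the sampling error.

\subsection{The gain of averaging}

Define the \emph{log-width} of the training loss at its minimizer, as a function of the sample mean, by
\[
V(y)\triangleq\log\det\nabla^2F^*(y)=-\log\det\nabla^2\hat\LL(\hat w).
\]
The following formula guides our constructions. Appendix~\ref{app:formula} proves it, along with a non-asymptotic version.

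\begin{thm}[Bias is a gradient, benefit is a Laplacian]\label{thm:formula}
Fix $d$, $\sigma$, $\theta>0$ and $F$ satisfying Assumptions~\ref{as:convex} and~\ref{as:smooth}. Let $\eta=\theta/n$ and $n\to\infty$. Then, uniformly in $\mu$, we have $n(\bar w-\hat w)\to\frac{\theta\sigma^2}{4}\nabla V(\mu)$ in $L^2$, and
\[
\frac{n^2}{\sigma^4}\,G_\eta(\mu)\;\to\;-\frac\theta4\,\Delta V(\mu)-\frac{\theta^2}{32}\,\nabla V(\mu)^\top H_\mu\nabla V(\mu),
\]
where $H_\mu$ is the Hessian of $\LL$ at its minimizer.
\end{thm}

\paragraph{Remark on Theorem~\ref{thm:formula}.} For $d=1$ the leading bias is $-\eta\sigma^2F'''/(4(F'')^2)$, with derivatives taken at the population minimizer. It points to the flat side, as \citet{he} predict. The limiting gain is
\[
\frac{\theta F''''}{4(F'')^3}-\Big(\frac{\theta}{2(F'')^4}+\frac{\theta^2}{32(F'')^3}\Big)(F''')^2 .
\]
So the local asymmetry $F'''$ sets the direction of the bias, but it enters the gain with a negative sign.

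\section{When Bias Gives No Guarantee}

We first show that an a priori guarantee cannot come from one or two directions. The results of this section are proved in Appendix~\ref{app:low}.

\begin{thm}[Two dimensions are not enough]\label{thm:low}
Let Assumption~\ref{as:convex} hold, and fix $n$ and $\sigma$.
\begin{enumerate}
\item[(a)] If $d\le2$ and a learning rule has $G(\mu)\ge0$ for all $\mu$, then $\tilde w=\hat w$ almost surely.
\item[(b)] Let $d$ be arbitrary, and suppose $F(w)=\sum_jF_j(w^{(j)})$ for an orthogonal decomposition of $\R^d$ into subspaces of dimension at most two. For each $\eta\le1/\kappa$, either $\bar w=\hat w$ almost surely, or $G_\eta(\mu)<0$ for some $\mu$.
\end{enumerate}
\end{thm}

High dimension alone is not sufficient either. The next result covers, for example, a log-sum-exp function with weight decay.

\begin{thm}[Lipschitz losses with weight decay]\label{thm:decay}
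Fix $d$ and $\sigma$. Let $F(w)=\frac12|w|^2+P(w)$ satisfy Assumptions~\ref{as:convex} and~\ref{as:smooth}, with $P$ convex, Lipschitz and not affine. There are $\mu\in\R^d$ and $n_0,\eta_0,c_0>0$ such that
\[
G_\eta(\mu)\le-c_0\,(\eta/n+\eta^2)\qquad\text{for all }n\ge n_0\text{ and }0<\eta\le\eta_0 .
\]
\end{thm}

\section{Averaging Can Dominate the Minimizer}

Theorem~\ref{thm:formula} suggests looking for a valley whose log-width is strictly superharmonic. For $a\in(0,1)$ and $\kappa>1$, let
\begin{equation}\label{eq:example}
h(s)=\frac1\kappa+\Big(1-\frac1\kappa\Big)(1+s^2)^{-a/2},\qquad J(s)=\int_0^sh(t)\,dt,\qquad F_{a,\kappa}(w)=\int_0^{|w|}J^{-1}(r)\,dr .
\end{equation}
This valley has curvature $1$ at the origin, and its curvature increases to $\kappa$ at infinity. Its version at scale $R$ is $F_{a,\kappa,R}(w)=R^2F_{a,\kappa}(w/R)$. It satisfies both assumptions. The data tilt the valley, and the minimizer of the tilted valley has a flat side facing the origin and a sharp side facing outwards.

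\subsection{Three or more dimensions}

We can now state the main result. Its proof is in Appendix~\ref{app:dom}.

\begin{thm}[Averaging beats the minimizer for every mean]\label{thm:dom}
For every $a\in(0,1)$ and $\kappa>1$ there are $\theta_0,c_0>0$, depending only on $a$ and $\kappa$, with the following property. Let $d\ge3$, $n\ge2$, $\sigma>0$, $R\ge\sigma\sqrt{d/n}$ and $F=F_{a,\kappa,R}$. Let $\eta=\theta/n$ with $0<\theta\le\theta_0$.
\begin{enumerate}
\item[(a)] For every $\mu\in\R^d$,
\[
G_\eta(\mu)\;\ge\;c_0\,\theta\,\frac{d^2\sigma^4}{n^2R^2}\Big(1+\frac{|\mu|^2}{R^2}\Big)^{-1-a/2}\;>\;0 .
\]
\item[(b)] If $|y|\ge R$, then $\E[\bar w-\hat w\mid y]$ is a positive multiple of $u=-y/|y|$.
\end{enumerate}
Moreover, given $c>1$ and $M>(c+1)^2$, one can choose $a$ and $\kappa$ so that $u$ is $(|\hat w|,|y|,c,|\hat w|/2)$-asymmetric at $\hat w$ whenever $(c+1)^2\le|y|/R\le M$.
\end{thm}

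\paragraph{Remark on Theorem~\ref{thm:dom}.} In this example the valley is asymmetric, the SGD average is biased to the flat side, and that same bias improves generalization. All three statements follow from the sampling model, with no shift assumption. At $R=\sigma\sqrt{d/n}$ and $\theta=\theta_0$, the gain on $|\mu|\le R$ is a fixed fraction of the minimizer's expected excess loss, uniformly in $d$ and $n$.

\subsection{High dimensional case}

In high dimension that fraction can be close to one, with an explicit learning rate. The proof, in Appendix~\ref{app:large}, replaces the expansion by concentration of the norm of the iterates when $\mu$ is near the origin.

\begin{thm}[Averaging can remove almost all of the excess loss]\label{thm:large}
For every $\delta\in(0,1)$ there are $a\in(0,1)$, $\kappa>1$, $\eps>0$ and $n_0$ with the following property. Let $d,n\ge n_0$, $\sigma>0$, $R=\eps^{-1}\sigma\sqrt{d/n}$, $F=F_{a,\kappa,R}$ and $\eta=4/(\kappa n)$. Then $G_\eta(\mu)>0$ for every $\mu\in\R^d$, and at $\mu=0$,
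\[
\E\,\LL(\bar w)-\min\LL\;\le\;\delta\,\big(\E\,\LL(\hat w)-\min\LL\big).
\]
\end{thm}

\section{The Best Possible Guarantee}

The gain guaranteed by Theorem~\ref{thm:dom} decays with $|\mu|$. We now show that some decay is unavoidable, and determine the best guarantee on a ball. Let $\Lambda_d$ be the smallest Dirichlet eigenvalue of $-\Delta$ on the unit ball of $\R^d$. For example, $\Lambda_1=\pi^2/4$ and $\Lambda_3=\pi^2$. The proof is in Appendix~\ref{app:sharp}.

\begin{thm}[Sharp bound on the guaranteed gain]\label{thm:sharp}
Fix $d\ge1$ and $\sigma,R>0$.
\begin{enumerate}
\item[(a)] For every $F$ satisfying Assumption~\ref{as:convex}, every $n$ and every learning rule,
\[
\inf_{|\mu|\le R}G(\mu)\le\frac{2\Lambda_d\,\sigma^4}{n^2R^2}.
\]
\item[(b)] For every $\delta>0$ there are $\theta>0$ and $F$, satisfying both assumptions with $\kappa\le1+\delta$, such that for all large $n$,
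\[
\inf_{|\mu|\le R}G_{\theta/n}(\mu)\ge\frac{(2\Lambda_d-\delta)\,\sigma^4}{n^2R^2}.
\]
\end{enumerate}
\end{thm}

\paragraph{Remark on Theorem~\ref{thm:sharp}.} The bound in (a) does not involve $\kappa$, and the valleys in (b) are almost symmetric. In contrast to the shift model, a larger slope ratio does not raise the best guarantee. The test function $1-|\mu|^2$ gives $\Lambda_d\le d(d+4)/2$. Hence Theorem~\ref{thm:dom}(a) with $\theta=\theta_0$ is optimal on $|\mu|\le R$ among all learning rules, up to a factor depending only on $a$ and $\kappa$.

\section{Conclusion}

For strongly convex losses linear in Gaussian data, the flat-side bias of SGD averaging can improve on the minimizer for every mean exactly when $d\ge3$. On suitable valleys it asymptotically gives the best guarantee available to any rule. The benefit is governed by how the width of the valley varies with the data, and asymmetry alone does not imply it. Our examples are designed for the purpose, and we use the isotropy and Gaussianity of the data and an infinite averaging window. We make no claim about the valleys of trained networks.

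\appendix

\section{Missing Proof for Theorem~\ref{thm:formula}}\label{app:formula}

Let both assumptions hold, and write $b=\bar w-\hat w$. Define
\[
\eps=\sigma\sqrt{d/n},\qquad\tau=\sigma\sqrt{\eta d},\qquad\rho(v)=\sqrt{1+|v|^2}.
\]
Here $\eps$ is the size of the sampling error and $\tau$ is the size of the SGD fluctuations. Suppose $\eps,\tau\le B$. We treat two cases together. In the \emph{plain case} we assume nothing more and set $\omega\equiv1$, so that the exponent $a$ below plays no role. In the \emph{decaying case} we set $\omega=\rho$ and assume that, for some $a\in(0,1)$,
\begin{equation}\label{eq:decaying}
\nabla F(0)=0,\qquad\|\nabla^kF(w)\|\le K\rho(w)^{2-k-a}\quad(k=3,4,5).
\end{equation}
Constants $C$ depend only on $\kappa$, $K$, $B$ and the order of the moment being bounded. Constants $C_d$ may also depend on $d$.

From $\rho(v+u)\le\sqrt2\,\rho(v)\rho(u)$ we get, in both cases,
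\begin{equation}\label{eq:peetre}
\omega(v+u)^{-s}\le4\,\omega(v)^{-s}\rho(u)^4\qquad(0\le s\le4).
\end{equation}
In the decaying case $|y|=|\nabla F(\hat w)|\le\kappa|\hat w|$. So in both cases
\begin{equation}\label{eq:der}
\|\nabla^kF(\hat w+u)\|\le C\,\omega(y)^{2-k-a}\rho(u)^4\qquad(k=3,4,5).
\end{equation}
Finally, let
\[
V_\eta(y)=\log\det\Big(\nabla^2F^*(y)-\frac\eta2I\Big),\qquad\beta(y)=\frac{\eta\sigma^2(n-1)}{4n}\,\nabla V_\eta(y).
\]
The matrix in the determinant has eigenvalues in $[1/(2\kappa),1]$. We write $\E_y$ and $\|\cdot\|_q$ for the expectation and the $L^q$ norm conditional on $y$. Recall that the residuals $(x_i-y)_{i\le n}$ are jointly centered Gaussian and independent of $y$.

\begin{lem}\label{lem:bias}
With $\omega=\omega(y)$,
\[
\text{(i) }\|b\|_2\le C\tau^2\omega^{-1-a},\qquad
\text{(ii) }|\E_yb-\beta(y)|\le C\tau^4\omega^{-3-a},\qquad
\text{(iii) }\|b-\beta(y)\|_2\le C\tau^3+\frac{C_d\tau^2}{\sqrt n}.
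\]
\end{lem}

\begin{proof}
Let $H,T,Q$ be the second, third and fourth derivatives of $F$ at $\hat w$, viewed as linear, bilinear and trilinear maps into $\R^d$. For a matrix $M$, define $T[M]$ by linearity from $T[uv^\top]=T[u,v]$. Put
\[
D_t=W_t-\hat w,\qquad\xi_t=x_{i_t}-y,\qquad N(u)=\nabla F(\hat w+u)-y-Hu .
\]
Then $D_{t+1}=(I-\eta H)D_t+\eta(\xi_t-N(D_t))$. Taking expectations given $\Sa$ yields
\begin{equation}\label{eq:mean}
b=-H^{-1}\E[N(D_0)\mid\Sa].
\end{equation}
For a stationary sequence $X$, let $(\K X)_t=\eta\sum_{j\ge0}(I-\eta H)^jX_{t-1-j}$. Since $\|I-\eta H\|\le1-\eta$, the operator $\K$ does not increase any $L^q$ norm. We have $D=\K(\xi-N(D))$. Define the first- and second-order approximations
\[
U=\K\xi,\qquad U'=-\tfrac12\K\,T[U,U].
\]
We omit time indices when they do not matter.

\emph{Step 1: moments.} If $q\ge2$ and $\E_y[Y\mid X]=0$, then
\[
\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2 .
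\]
This standard inequality holds because $s\mapsto\|X+sY\|_q^2$ has zero derivative at $0$ and, by H\"older's inequality, second derivative at most $2(q-1)\|Y\|_q^2$. Apply it with $Y=\eta\xi_t$ and $X=D_{t+1}-\eta\xi_t$. The vector $X$ is determined by $\Sa$ and the earlier indices, and $|X|\le(1-\eta)|D_t|$ by contraction. Also $|D_t|\le\max_i|x_i-y|$, so all moments are finite. Stationarity gives
\[
\|D\|_q^2\le(1-\eta)^2\|D\|_q^2+(q-1)\eta^2\|\xi\|_q^2 .
\]
Given $y$, the vector $\xi_t$ has law $\mathcal N(0,\frac{n-1}n\sigma^2I)$, so $\|\xi\|_q^2\le Cd\sigma^2$. Therefore $\|D\|_q\le C\tau$. The same argument gives $\|U\|_q\le C\tau$.

\emph{Step 2: expansion.} Taylor's formula, \eqref{eq:der}, H\"older's inequality and Step 1 give, for each $q$,
\begin{align}
\|N(D)\|_q&\le C\tau^2\omega^{-1-a},\label{eq:t1}\\
\|N(D)-\tfrac12T[D,D]\|_q&\le C\tau^3\omega^{-2-a},\label{eq:t2}\\
\|N(D)-\tfrac12T[D,D]-\tfrac16Q[D,D,D]\|_q&\le C\tau^4\omega^{-3-a}.\label{eq:t3}
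\end{align}
Since $D-U=-\K N(D)$, \eqref{eq:t1} gives $\|D-U\|_q\le C\tau^2\omega^{-1-a}$. Next, $T[D,D]-T[U,U]=T[D-U,D+U]$ and $\|T\|\le C\omega^{-1-a}$. Together with \eqref{eq:t2}, this shows
\begin{equation}\label{eq:second}
\|D-U-U'\|_q\le\|N(D)-\tfrac12T[U,U]\|_q\le C\tau^3\omega^{-2-a}.
\end{equation}
Using also $\|Q\|\le C\omega^{-2-a}$, we see that each of
\[
T[U,D-U-U'],\qquad T[D-U,D-U],\qquad Q[D,D,D]-Q[U,U,U]
\]
has $L^1$ norm at most $C\tau^4\omega^{-3-a}$. Hence \eqref{eq:t3} implies
\begin{equation}\label{eq:third}
\big\|N(D)-\tfrac12T[U,U]-T[U,U']-\tfrac16Q[U,U,U]\big\|_1\le C\tau^4\omega^{-3-a}.
\end{equation}

\emph{Step 3: the leading term.} The reflection $x_i\mapsto2y-x_i$ of all samples preserves their law given $y$. It changes the sign of $U$ and fixes $U'$. So $\E_yT[U,U']=\E_yQ[U,U,U]=0$. With $\hat\Sigma=\frac1n\sum_i(x_i-y)(x_i-y)^\top$, we have
\[
M\triangleq\E[UU^\top\mid\Sa]=\eta^2\sum_{j\ge0}(I-\eta H)^j\,\hat\Sigma\,(I-\eta H)^j,\qquad
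\E_yM=\frac{\eta\sigma^2(n-1)}{n}(2H-\eta H^2)^{-1}.
\]
Now $V_\eta=\operatorname{tr}\log(H^{-1}-\frac\eta2I)$, and the derivative of $\lambda\mapsto\log(\lambda^{-1}-\frac\eta2)$ is $-2/(2\lambda-\eta\lambda^2)$. Since $\partial\hat w/\partial y=H^{-1}$,
\[
\nabla V_\eta(y)=-2H^{-1}T\big[(2H-\eta H^2)^{-1}\big],\qquad\text{so}\qquad\beta(y)=-\tfrac12H^{-1}T[\E_yM].
\]
Claim (i) follows from \eqref{eq:mean} and \eqref{eq:t1}. Claim (ii) follows from \eqref{eq:mean} and \eqref{eq:third}. For (iii), \eqref{eq:mean} and \eqref{eq:second} give $\|b+\frac12H^{-1}T[M]\|_2\le C\tau^3$. The Frobenius norm of $M-\E_yM$ is at most $\eta$ times that of $\hat\Sigma-\E\hat\Sigma$, and the latter has $L^2$ norm at most $C_d\sigma^2/\sqrt n$.
\end{proof}

\begin{lem}\label{lem:gain}
Let $\mathcal C=\E[\hat\LL(\bar w)-\hat\LL(\hat w)]$. Then $\frac12|\E b|^2\le\mathcal C\le C\tau^4\omega(\mu)^{-2-2a}$, and
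\[
\Big|G_\eta(\mu)+\frac{\eta\sigma^4(n-1)}{4n^2}\,\E\,\Delta V_\eta(y)+\mathcal C\Big|\le C\eps\tau^4\omega(\mu)^{-3-a}.
\]
\end{lem}

\begin{proof}
We have $\frac12\E|b|^2\le\mathcal C\le\frac\kappa2\E|b|^2$. So the first claim follows from Jensen's inequality, Lemma~\ref{lem:bias}(i), and \eqref{eq:peetre} with $v=\mu$ and $u=y-\mu$. By \eqref{eq:split}, $G_\eta+\mathcal C=-\E\langle y-\mu,\E_yb\rangle$. By Lemma~\ref{lem:bias}(ii) and \eqref{eq:peetre}, replacing $\E_yb$ with $\beta(y)$ changes this by at most $C\eps\tau^4\omega(\mu)^{-3-a}$. The field $\beta$ is $C^1$ with bounded derivative, so Gaussian integration by parts gives $\E\langle y-\mu,\beta(y)\rangle=\frac{\sigma^2}n\E\operatorname{div}\beta(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Use the plain case, with $\eps,\tau=O(n^{-1/2})$. The derivatives of $V_\eta$ up to order three are bounded uniformly in $\eta$. Those up to order two converge uniformly to the derivatives of $V$ as $\eta\to0$. Thus $\E\Delta V_\eta(y)\to\Delta V(\mu)$, and Lemma~\ref{lem:bias}(iii) gives the limit of $nb$, both uniformly in $\mu$. Moreover,
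\[
n^2\mathcal C=\E\int_0^1(1-s)\,(nb)^\top\nabla^2F(\hat w+sb)\,(nb)\,ds\;\to\;\frac{\theta^2\sigma^4}{32}\nabla V(\mu)^\top H_\mu\nabla V(\mu)
\]
uniformly, because $\nabla^2F$ is bounded and Lipschitz. The error in Lemma~\ref{lem:gain} is $O(n^{-5/2})$.
\end{proof}

\section{Missing Proofs for Theorems~\ref{thm:low} and~\ref{thm:decay}}\label{app:low}

\begin{lem}\label{lem:bayes}
Let Assumption~\ref{as:convex} hold. For every learning rule with bias $b$, every compactly supported Lipschitz function $\phi$ and every $\lambda\in(0,1]$,
\[
\int\phi(\mu)^2\,\E\Big[\LL(\hat w)-\LL(\tilde w)+\frac{1-\lambda}2|b|^2\Big]\,d\mu\le\frac{2\sigma^4}{\lambda n^2}\int|\nabla\phi|^2 .
\]
\end{lem}

\begin{proof}
Normalize $\int\phi^2=1$ and draw $\mu$ from the density $\phi^2$. By \eqref{eq:split}, the bracket is at most $\langle\mu-y,b\rangle-\frac\lambda2|b|^2$. This is at most $|\mu-y|^2/(2\lambda)$, so all expectations are well defined in $[-\infty,\infty)$.

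Let $\varphi$ be the density of $\mathcal N(0,\frac{\sigma^2}nI)$. The marginal density of $y$ is $m=\phi^2*\varphi$. Since $y$ is sufficient for $\mu$,
\[
v\triangleq\E[\mu-y\mid\Sa,\tilde w]=\frac{\sigma^2}n\,\frac{\nabla m(y)}{m(y)} .
\]
The conditional expectation of the bracket is therefore at most $\langle v,b\rangle-\frac\lambda2|b|^2\le|v|^2/(2\lambda)$. By the Cauchy--Schwarz inequality, $|\nabla m|^2=4|(\phi\nabla\phi)*\varphi|^2\le4m\,(|\nabla\phi|^2*\varphi)$. Hence $\E|v|^2\le4\sigma^4n^{-2}\int|\nabla\phi|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
(a) Take $\phi=1$ on the unit ball and $\phi=0$ outside the ball of radius $M$. In between, interpolate linearly in $|\mu|$ if $d=1$, and linearly in $\log|\mu|$ if $d=2$. Then $\int|\nabla\phi|^2$ equals $2/(M-1)$ or $2\pi/\log M$. Apply Lemma~\ref{lem:bayes} with $\lambda=\frac12$, use $G\ge0$, and let $M\to\infty$. We get $\int_{|\mu|\le1}\E|b|^2\,d\mu=0$. So $b=0$ almost surely for some $\mu$. The laws of $\Sa$ for different $\mu$ are mutually absolutely continuous, so this holds for every $\mu$.

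(b) The $j$-th block of \eqref{eq:sgd} is SGD for $F_j$ on the $j$-th block of the data. Thus $G_\eta(\mu)=\sum_jG_j(\mu^{(j)})$, where $G_j$ is the gain in block $j$. By (a), either the bias of block $j$ vanishes almost surely and $G_j\equiv0$, or $G_j(\mu^{(j)})<0$ for some $\mu^{(j)}$. Choose such a point in every block of the second kind.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
We first show that $V$ is not superharmonic. The eigenvalues of $\nabla^2F^*$ lie in $[1/\kappa,1]$, where $0\le-\log t\le\kappa(1-t)$. Also $y-\nabla F^*(y)=\nabla P(\nabla F^*(y))$. Therefore
\[
0\le-V(y)\le\kappa\,(d-\Delta F^*(y))=\kappa\operatorname{div}_y\big[\nabla P(\nabla F^*(y))\big].
\]
The field in brackets is bounded. By the divergence theorem, the average of $V$ over a ball tends to $0$ as the radius grows. If $V$ were superharmonic, $V(y)$ would be at least its average over every ball centered at $y$, which forces $V\equiv0$. Then $\nabla^2F\equiv I$ and $P$ is affine, a contradiction.

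So the open set $\{\Delta V>0\}$ is nonempty, and $\nabla V$ cannot vanish identically on it. Fix $\mu$ with $\Delta V(\mu)>0$ and $\nabla V(\mu)\ne0$, and use the plain case of Appendix~\ref{app:formula}. For large $n$ and small $\eta$, we have $\E\Delta V_\eta(y)\ge\frac12\Delta V(\mu)$, and Lemma~\ref{lem:bias}(ii) gives $|\E b|\ge c_1\eta$ for some $c_1>0$. By Lemma~\ref{lem:gain},
\[
G_\eta(\mu)\le-\frac{\eta\sigma^4}{16n}\Delta V(\mu)-\frac{c_1^2\eta^2}2+O\big(\eta^2n^{-1/2}\big).
\]
For large $n$ the last term is at most $c_1^2\eta^2/4$.
\end{proof}

\section{Missing Proof for Theorem~\ref{thm:dom}}\label{app:dom}

Dividing $w$, $x$, $\mu$ and $\sigma$ by $R$ turns SGD for $F_{a,\kappa,R}$ into SGD for $F_{a,\kappa}$ with the same learning rate, and divides all losses by $R^2$. So in this appendix and the next we take $R=1$ and $F=F_{a,\kappa}$. Put
\[
g(s)=\frac{J(s)}s=\int_0^1h(ts)\,dt .
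\]
Both $h$ and $g$ are strictly decreasing on $[0,\infty)$, with values in $(1/\kappa,1]$. We also regard them as smooth radial functions on $\R^d$. By \eqref{eq:example}, $\nabla F^*(y)=g(y)\,y$. The eigenvalues of $\nabla^2F^*(y)$ are $h(y)$, once, and $g(y)$, $d-1$ times. This proves Assumption~\ref{as:convex}, and shows that
\begin{equation}\label{eq:V}
V_\eta=\log(h-\eta/2)+(d-1)\log(g-\eta/2).
\end{equation}

\begin{lem}\label{lem:reg}
$F_{a,\kappa}$ satisfies \eqref{eq:decaying}, with $K$ depending only on $a$ and $\kappa$.
\end{lem}

\begin{proof}
In this proof, constants depend only on $a$ and $\kappa$. For $1\le j\le4$, the chain rule gives $\|\nabla^jh(y)\|\le C\rho(y)^{-a-j}$. Since $\rho(ty)\ge t\rho(y)$ for $t\in[0,1]$,
\[
\|\nabla^jg(y)\|\le C\int_0^1t^j\rho(ty)^{-a-j}\,dt\le C\rho(y)^{-a-j}\int_0^1t^{-a}\,dt .
\]
The product rule applied to $g(y)y$ then gives $\|\nabla^{2+j}F^*(y)\|\le C\rho(y)^{-a-j}$ for $1\le j\le3$.

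Now differentiate $\nabla^2F(w)=[\nabla^2F^*(\nabla F(w))]^{-1}$ a total of $j\le3$ times. We obtain a bounded number of terms. Each is a composition of copies of $\nabla^2F(w)$ with one or more tensors $\nabla^{2+j_i}F^*(\nabla F(w))$, where $j_i\ge1$ and $\sum_ij_i=j$. Each term thus has norm at most $C\rho(\nabla F(w))^{-a-j}$. Finally, $\nabla F(0)=0$ and $|\nabla F(w)|\ge|w|$.
\end{proof}

\begin{lem}\label{lem:super}
For $d\ge3$ and $\eta\le1/\kappa$, we have $-\Delta V_\eta(y)\ge\frac19a(1-a)(1-\frac1\kappa)\,d^2\rho(y)^{-2-a}$.
\end{lem}

\begin{proof}
Let $\alpha=a(1-\frac1\kappa)(d-2-a)$, which is positive because $d\ge3$. Direct differentiation gives
\[
-\Delta h(y)=a\Big(1-\frac1\kappa\Big)\,\frac{d+(d-2-a)|y|^2}{\rho(y)^{4+a}}\ge\alpha\rho(y)^{-2-a}.
\]
Since $\rho(ty)\le\rho(y)$ for $t\in[0,1]$,
\[
-\Delta g(y)=-\int_0^1t^2(\Delta h)(ty)\,dt\ge\frac\alpha3\rho(y)^{-2-a}.
\]
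If $0<v\le1$ and $\Delta v\le0$, then $-\Delta\log v=-\Delta v/v+|\nabla v|^2/v^2\ge-\Delta v$. Apply this to both terms of \eqref{eq:V}, and use $d-2-a\ge d(1-a)/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
(a) Let $\eta=\theta/n\le1/\kappa$, so that $\tau^2=\theta\eps^2$, and suppose $\eps,\tau\le B$. By Lemma~\ref{lem:reg}, the decaying case of Lemma~\ref{lem:gain} applies. With probability at least $3/4$ we have $|y-\mu|\le2B$. So $\E\rho(y)^{-2-a}$ is at least a constant, depending on $B$, times $\rho(\mu)^{-2-a}$. Also
\[
\frac{\eta\sigma^4(n-1)}{4n^2}\,d^2\ge\frac{\theta\eps^4}8,\qquad3+a\ge2+2a .
\]
Lemmas~\ref{lem:gain} and~\ref{lem:super} therefore give
\begin{equation}\label{eq:key}
G_\eta(\mu)\ge\theta\eps^4\rho(\mu)^{-2-a}\big(c_1-C_1\theta\rho(\mu)^{-a}\big),
\end{equation}
where $c_1,C_1>0$ depend only on $a$, $\kappa$ and $B$. In the theorem $\eps\le1$. Take $B=1$, $c_0=c_1/2$ and $\theta_0\le\min\{1/\kappa,\,c_1/(2C_1)\}$. Undoing the scaling proves (a).

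(b) The vector $\E_yb$ is invariant under the orthogonal maps that fix $y$, so it is a multiple of $u$. Let $s=|y|\ge1$. By \eqref{eq:V},
\[
\langle\nabla V_\eta(y),u\rangle\ge-(d-1)g'(s)\ge\frac{d-1}3\,a\Big(1-\frac1\kappa\Big)\,s\,\rho(y)^{-2-a}.
\]
Lemma~\ref{lem:bias}(ii) then gives $\langle\E_yb,u\rangle\ge\tau^2\rho(y)^{-2-a}(c_2-C\tau^2)$, with $c_2>0$ depending only on $a$ and $\kappa$. Since $\tau^2\le\theta_0$, this is positive after decreasing $\theta_0$.

It remains to prove the asymmetry. We have $|\hat w|=J(s)$. For $0<l<J(s)$,
\[
\tfrac d{dl}\hat\LL(\hat w+lu)=s-J^{-1}(J(s)-l)<s,\qquad\tfrac d{dl}\hat\LL(\hat w-lu)=J^{-1}(J(s)+l)-s .
\]
The second slope exceeds $cs$ for all $l>J(s)/2$, provided that
\begin{equation}\label{eq:asym}
J((c+1)s)-J(s)<J(s)/2 .
\end{equation}
As $a\to1$ and $\kappa\to\infty$, $J$ converges to $\arsinh$ uniformly on bounded sets. For this limit, the left side of \eqref{eq:asym} is at most $\log(c+1)$. For $s\ge(c+1)^2$, the right side is at least $\frac12\log(2s)\ge\log(c+1)+\frac12\log2$. So \eqref{eq:asym} holds on $[(c+1)^2,M]$ when $a$ is close to $1$ and $\kappa$ is large.
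\end{proof}

\section{Missing Proof for Theorem~\ref{thm:large}}\label{app:large}

After scaling, $F=F_{a,\kappa}$ and $d\sigma^2/n=\eps^2$. Let $\theta=4/\kappa$ and $n\ge4$, so that $\eta=\theta/n\le1/\kappa$. We first compute the high dimensional limit for arbitrary fixed $a$, $\kappa$ and $\eps$.

\begin{lem}\label{lem:limit}
Let $d,n\to\infty$ and $|\mu|\to m<\infty$. Put $s=\sqrt{m^2+\eps^2}$, let $z>s$ be the unique solution of
\begin{equation}\label{eq:z}
g(z)(z^2-s^2)=\theta\eps^2/2,
\end{equation}
and put $\gamma=g(z)$. Then $\E\LL(\hat w)\to\ell(J(s))$ and $\E\LL(\bar w)\to\ell(\gamma s)$, where
\[
\ell(r)=\int_0^rJ^{-1}(t)\,dt-\Big(s-\frac{\eps^2}s\Big)r .
\]
\end{lem}

\begin{proof}
The left side of \eqref{eq:z} equals $J(z)(z-s^2/z)$, which increases strictly from $0$ to $\infty$ on $[s,\infty)$. So $z$ is well defined. In probability, $|y|\to s$ and $\langle\mu,y\rangle\to m^2=s^2-\eps^2$, and all moments of $|y|$ stay bounded. Hence $\E\LL(\hat w)\to\ell(J(s))$ and $\E\LL(\gamma y)\to\ell(\gamma s)$. Since $|\nabla\LL(w)|\le\kappa|w|+|\mu|$, it suffices to prove that $\E|\bar w-\gamma y|^2\to0$.

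Consider the stationary linear chain $Y_{t+1}=Y_t-\eta(Y_t/\gamma-x_{i_t})$, driven by the same indices as SGD. With $\alpha_j=\eta(1-\eta/\gamma)^j$,
\[
Y_0=\gamma y+X,\qquad X=\sum_{j\ge0}\alpha_j\,(x_{i_{-1-j}}-y).
\]
Given the indices, $X$ is independent of $y$ and has law $\mathcal N(0,\nu\eps^2I/d)$, where
\[
\nu=\sum_{j,k\ge0}\alpha_j\alpha_k\big(n\,\mathbf 1\{i_{-1-j}=i_{-1-k}\}-1\big).
\]
We have $\sum_j\alpha_j^2=\eta\gamma/(2-\eta/\gamma)$. For $j<k$, the factors in parentheses are centered, have variance $n-1$, and are pairwise uncorrelated. Therefore
\[
\E\nu=(n-1)\sum_j\alpha_j^2\to\frac{\theta\gamma}2,\qquad\operatorname{Var}\nu\le2n\Big(\sum_j\alpha_j^2\Big)^2\to0 .
\]
It follows that $|X|^2\to\theta\gamma\eps^2/2$ and $\langle y,X\rangle\to0$ in probability, and that $\E|Y_0|^4$ stays bounded. By \eqref{eq:z}, $\gamma^2s^2+\theta\gamma\eps^2/2=\gamma^2z^2=J(z)^2$. Thus $|Y_0|\to J(z)$ in $L^2$.

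The function $r\mapsto J^{-1}(r)-r/\gamma$ is $\kappa$-Lipschitz and vanishes at $r=J(z)$. Hence $e_t\triangleq\nabla F(Y_t)-Y_t/\gamma$ satisfies $\E|e_0|^2\to0$. By contraction,
\[
|W_{t+1}-Y_{t+1}|\le(1-\eta)|W_t-Y_t|+\eta|e_t| .
\]
Taking $L^2$ norms and using stationarity gives $\E|W_0-Y_0|^2\le\E|e_0|^2\to0$. Finally, $\bar w-\gamma y=\E[W_0-Y_0\mid\Sa]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\emph{Step 1: the gain is positive everywhere.} Fix any $a$, $\kappa$ and $\eps$. By \eqref{eq:key} with $B=2\eps$, there is $M$, independent of $d\ge3$ and $n\ge4$, such that $G_\eta(\mu)>0$ whenever $|\mu|>M$.

For bounded means we use Lemma~\ref{lem:limit}. By \eqref{eq:z}, the limiting length of the bias is
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq J(s)-\gamma s=\gamma(z-s)-\big(J(z)-J(s)\big)=\frac{\theta\eps^2}{2(z+s)}-\big(J(z)-J(s)\big).
\end{equation}
It is positive because $g(z)<g(s)$. Since $\theta=4/\kappa$ and $J'\ge1/\kappa$,
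\[
\Gamma\le\frac{\theta\eps^2}{4s}=\frac{\eps^2}{\kappa s}\le J(s)-J\Big(s-\frac{\eps^2}s\Big).
\]
Thus $J(s-\eps^2/s)\le\gamma s<J(s)$. The function $\ell$ is strictly increasing to the right of $J(s-\eps^2/s)$, so the limiting gain $\ell(J(s))-\ell(\gamma s)$ is positive for every $m$. Suppose $G_\eta(\mu)\le0$ along some sequence with $d,n\to\infty$ and $|\mu|\le M$. A subsequence on which $|\mu|$ converges would contradict this. So $G_\eta>0$ on all of $\R^d$ once $d$ and $n$ are large.

\emph{Step 2: the gain at the origin.} Let $\mu=0$, so that $s=\eps$ and $\min\LL=0$. Define $s'<\eps$ by $J(s')=\gamma\eps$. By Lemma~\ref{lem:limit}, the ratio of the two expected excess losses tends to
\[
\frac{\int_0^{s'}t\,h(t)\,dt}{\int_0^\eps t\,h(t)\,dt}\le\frac{s'}\eps,
\]
where we used that $t\,h(t)$ is increasing. It suffices to choose the parameters so that $s'<\delta\eps$, that is,
\begin{equation}\label{eq:goal}
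\Gamma>J(\eps)-J(\delta\eps).
\end{equation}
Both sides are defined and continuous for $a\in(0,1]$. So it is enough to prove \eqref{eq:goal} at $a=1$ for some $\kappa$ and $\eps$, and then decrease $a$ slightly.

Let $a=1$. Fix $A>\delta^{-1}\log(1/\delta)$, set $\eps=A\kappa$, and let $\kappa\to\infty$. Since $h(t)\le1/\kappa+1/t$, the right side of \eqref{eq:goal} is at most $(1-\delta)A+\log(1/\delta)$, a constant smaller than $A$. On the other hand,
\[
J(z)\Big(1-\frac\eps z\Big)=\gamma(z-\eps)=\frac{2A\eps}{z+\eps}\le A,\qquad J(z)\ge\arsinh\eps\to\infty .
\]
Hence $z/\eps\to1$ and $\gamma(z-\eps)\to A$. Also $0\le J(z)-J(\eps)\le(z/\eps-1)(A+1)\to0$. By \eqref{eq:Gamma}, $\Gamma\to A$. So \eqref{eq:goal} holds for large $\kappa$.
\end{proof}

\section{Missing Proof for Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
(a) Apply Lemma~\ref{lem:bayes} with $\lambda=1$, taking for $\phi$ the first Dirichlet eigenfunction of the ball of radius $R$, extended by zero. It satisfies $\int|\nabla\phi|^2=\Lambda_dR^{-2}\int\phi^2$.

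(b) Let $R'>R$, and let $\phi$ be the first Dirichlet eigenfunction of the ball of radius $R'$. It is smooth and positive inside that ball. Choose $\psi\in C_c^\infty(\R^d)$ with $\Delta\psi=\log\phi$ on a neighborhood of $\{|\mu|\le R\}$. To obtain it, multiply $\log\phi$ by a smooth cutoff, convolve with the fundamental solution of $\Delta$, and multiply by a cutoff again. Let $M=\sup\|\nabla^2\psi\|$. For small $s>0$, define $F$ through its conjugate
\[
F^*(y)=\frac{1-Ms}2|y|^2+s\,\psi(y).
\]
Then $(1-2Ms)I\preceq\nabla^2F^*\preceq I$, so Assumption~\ref{as:convex} holds with $\kappa=(1-2Ms)^{-1}$. Assumption~\ref{as:smooth} holds because $F$ is smooth and is quadratic outside a compact set.

As $s\to0$, we have $H_\mu=I+O(s)$, and $V=s(\Delta\psi-dM)+O(s^2)$ in the $C^2$ norm. Take $\theta=8/s$. Uniformly on $|\mu|\le R$, the limit in Theorem~\ref{thm:formula} equals
\[
-2\Delta\log\phi-2|\nabla\log\phi|^2+O(s)=-\frac{2\Delta\phi}\phi+O(s)=\frac{2\Lambda_d}{R'^2}+O(s).
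\]
Choose first $R'$ close to $R$, then $s$ small, and finally $n$ large.
\end{proof}

\end{document}
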